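# Limits of Spectral Kernels for Online Learning over Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Perceptron-like algorithms on a graph have a radius-margin mistake bound which depends on the kernel. We determine how far this bound can be lowered by transforming the spectrum of the Laplacian. Consider connected unweighted graphs with at most $n$ vertices, diameter at most $D\ge2$ and algebraic connectivity at least $\lambda\in(0,1]$, and labelings with at most $\Phi$ cut edges, $1\le\Phi<n/2$. The best spectral kernel has worst-case bound $\Theta(\Phi\min\{D,\lambda^{-1/2},\sqrt{n/\Phi}\})$, even if it is chosen with knowledge of the labels. The lower bound comes from a tree whose path lengths are derived from the zeros of a Hermite polynomial. For unrestricted kernels chosen before the labels, the optimal dependence on $\Phi\ge2$ and $\lambda$ is instead $\Theta(\Phi\log^2(2/\lambda))$.

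## 1. Introduction

We study the prediction of binary labels on the vertices of a known graph. Vertices arrive one at a time, possibly with repetitions, and each label is disclosed after the learner has guessed it. Herbster, Pontil and Wainer (2005) analyzed projection algorithms for this problem, taking the pseudoinverse of the Laplacian $\mathbf L$ as the kernel. For a balanced labeling with $\Phi$ cut edges their bound is $O(\Phi\min\{D_G,1/\lambda_2\})$, where $D_G$ is the diameter and $\lambda_2$ the algebraic connectivity. Their algorithms work in any Hilbert space, so one may ask whether another kernel gives a better bound. The usual candidates are the *spectral kernels* $r(\mathbf L)$. They include diffusion kernels (Kondor & Lafferty, 2002), regularization kernels (Smola & Kondor, 2003), truncated eigenbases (Belkin & Niyogi, 2004) and optimized transforms of the spectrum (Zhang & Ando, 2005; Zhu et al., 2006).

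The closest earlier lower bound is in (Herbster et al., 2008). It shows, on graphs made of many long paths, that prediction with the Laplacian semi-norm can incur order $\sqrt n$ mistakes when the cut is small. That result leaves open what can be gained by changing $r$. Logarithmic bounds are known for methods which replace the graph by a path or a tree, or which change the norm (Herbster et al., 2008; Herbster & Lever, 2009; Cesa-Bianchi et al., 2013). There are also polynomial lower bounds for spectral partitioning (Guattery & Miller, 1998; Gunluk & Oliveira, 2026). These concern the quality of cuts read off from eigenvectors, while our concern is the margin with which arbitrarily weighted eigenvectors can represent a given cut.

In Section 2 we define the radius-margin bound and observe that $1/\lambda_2$ can be replaced by $2/\sqrt{\lambda_2}$. Section 3 contains our main result, a tree with a fixed labeling on which every spectral kernel has small margin. In Section 4 we deduce the optimal worst-case bound for spectral kernels. We also show that, on this tree, a perceptron with a randomly initialized bias makes that many mistakes in expectation when vertices may repeat. Section 5 gives a weaker, still polynomial, lower bound which survives rescaling of the patterns. Section 6 settles the dependence on $\lambda_2$ for unrestricted kernels chosen before the labels.

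## 2. Spectral Kernels and Their Bounds

Throughout, $G$ is a connected unweighted graph on $n\ge2$ vertices. Its Laplacian $\mathbf L$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$ and orthonormal eigenvectors $\boldsymbol\phi_i$. The *cut size* of a labeling $\mathbf y\in\{-1,1\}^n$ is the number of edges whose endpoints disagree, namely $\mathbf y^\top\mathbf L\mathbf y/4$. We write $\mathbf 1$ for the all-ones vector and $\mathbf e_v$ for a coordinate vector.

A *kernel* is a positive semidefinite $n\times n$ matrix $\mathbf K$. Its Hilbert space $\mathcal H_K$ is the range of $\mathbf K$, with $\|\mathbf u\|_K^2=\mathbf u^\top\mathbf K^+\mathbf u$. The Cauchy-Schwarz inequality gives

$$(\mathbf z^\top\mathbf u)^2\le\|\mathbf u\|_K^2\;\mathbf z^\top\mathbf K\mathbf z,\qquad \mathbf u\in\mathcal H_K,\ \mathbf z\in\mathbb R^n.\tag{1}$$

We say that $\mathbf u$ is *unit-separating* on a set of vertices if $y_vu_v\ge1$ on that set. The *radius-margin bound* is

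$$\Gamma(\mathbf K,\mathbf y):=\max_vK_{vv}\cdot\min\{\|\mathbf u\|_K^2:\ \mathbf u\in\mathcal H_K\text{ unit-separating on all vertices}\},$$

and $\Gamma=\infty$ if there is no such $\mathbf u$.

With start vector zero, $\Gamma$ bounds the mistakes of the perceptron and of the cyclic projection algorithms of (Herbster et al., 2005). Theorem 3.2 of that paper further replaces $\max_vK_{vv}$ by the harmonic mean of $K_{vv}$ over the mistaken trials, a refinement to which we return in Section 5. Their noncyclic algorithms require $\mathbf u$ to interpolate the labels. Our upper bounds take $\mathbf u=\mathbf y$, so they cover this case too.

**Definition 2.1.** *Let $\mathbf W$ be either the identity or the diagonal matrix of degrees. A spectral kernel is a matrix $r(\mathbf W^{-1/2}\mathbf L\mathbf W^{-1/2})$, where $r$ is any nonnegative function.*

Thus both the ordinary and the normalized Laplacian are allowed, and $r$ need not be monotone or continuous.

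We first record an upper bound. Its ingredients are known. Adding a constant to the kernel removes the dependence on balance (Herbster & Pontil, 2006), and a square-root dependence on the spectral gap was proved for effective resistance by Oliveira and Peres (2018). The proof below extends the path argument of (Herbster et al., 2005).

**Theorem 2.1.** *Given $\Phi\ge1$, let $\varepsilon=\Phi/n$ and*

$$\mathbf K^\circ=\sum_{i=2}^n\frac{\boldsymbol\phi_i\boldsymbol\phi_i^\top}{\lambda_i+\varepsilon},\qquad b=\min\Big\{D_G,\frac2{\sqrt{\lambda_2+\varepsilon}}\Big\},\qquad\mathbf K=\mathbf K^\circ+b\mathbf 1\mathbf 1^\top.$$

*Then $\mathbf K$ is spectral and $\max_vK^\circ_{vv}\le b$. Every labeling with cut size at most $\Phi$ satisfies $\|\mathbf y\|_K^2\le5\Phi+1/b$, and so $\Gamma(\mathbf K,\mathbf y)\le10\Phi b+2$.*

*Proof.* The matrix $\mathbf K$ equals $r(\mathbf L)$ with $r(0)=bn$ and $r(t)=1/(t+\varepsilon)$ for $t>0$. Let $\mathbf g=\mathbf K^\circ\mathbf e_v$. Then $K^\circ_{vv}=g_v=\mathbf g^\top(\mathbf L+\varepsilon\mathbf I)\mathbf g>0$. Hence $\mathbf g^\top\mathbf L\mathbf g\le g_v$ and $\mathbf g^\top\mathbf g\le g_v/(\lambda_2+\varepsilon)$.

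Since $\mathbf g$ sums to zero, it is negative at some vertex. Let $P$ be a shortest path from $v$ to that vertex. Then $g_v\le\sum_{(i,j)\in P}|g_i-g_j|\le\sqrt{D_Gg_v}$. Telescoping the square of the positive part of $\mathbf g$ along $P$ also gives

$$g_v^2\le\sum_{(i,j)\in P}|g_i-g_j|(|g_i|+|g_j|)\le2\sqrt{\mathbf g^\top\mathbf L\mathbf g}\sqrt{\mathbf g^\top\mathbf g}\le\frac{2g_v}{\sqrt{\lambda_2+\varepsilon}}.$$

Thus $g_v\le b$. Finally, $\|\mathbf y\|_K^2\le\mathbf y^\top\mathbf L\mathbf y+\varepsilon n+(\mathbf 1^\top\mathbf y)^2/(bn^2)\le5\Phi+1/b$ and $K_{vv}\le2b$. □

The same argument with $\varepsilon=0$ gives $(\mathbf L^+)_{vv}\le2/\sqrt{\lambda_2}$.

## 3. A Tree Which Is Hard for Every Spectral Kernel

A spectral kernel may put all of its weight on one eigenspace. We therefore need a small cut which is spread thinly over the whole spectrum.

As in (Herbster et al., 2008), we attach many paths to each side of the cut. Paths of equal length will not do, since a single low eigenvector then carries a constant fraction of the labeling. We choose the lengths so that every low eigenvector which sees the cut is in resonance with some of the paths. The idea resembles the spreading of a discrete energy level into a continuum (Fano, 1961).

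Fix integers $\Phi,m\ge1$ and let $\ell=16m$. Recall that the Hermite polynomial $He_m$ satisfies $He_m''=xHe_m'-mHe_m$ and has $m$ simple zeros $h_1,\dots,h_m$ in $(-2\sqrt m,2\sqrt m)$; see (Szegő, 1975). Let

$$\xi_j=16\sqrt m\,h_j\in(-2\ell,2\ell),$$

and let $a_j$ be an integer nearest to $4\ell+\xi_j$. Then $2\ell\le a_j\le6\ell$.

**Definition 3.1.** *A branch consists of a vertex $h$, the hub, and $m$ disjoint paths, the legs. Leg $j$ has $a_j$ vertices, and one of its ends is adjacent to $h$. The tree $G_{\Phi,m}$ consists of a root $o$ joined to the hubs of $2\Phi$ copies of the branch. Its labeling $\mathbf y$ is $+1$ on the root and on $\Phi$ of the branches, and $-1$ on the others.*

The cut size is $\Phi$ and the class sizes differ by one. The number of vertices and the diameter satisfy

$$64\Phi m^2+1\le n\le200\Phi m^2,\qquad D_G\le200m.\tag{2}$$

We use the Hermite zeros through one identity, a classical consequence of the differential equation. Let

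$$S(x)=\sum_j\frac1{x-\xi_j},\qquad Q(x)=\sum_j\frac1{(x-\xi_j)^2}.$$

The polynomial $P(x)=\prod_j(x-\xi_j)$ satisfies $16\ell P''=xP'-mP$. Since $S=P'/P$ and $Q=S^2-P''/P$, we obtain

$$Q(x)=\Big(S(x)-\frac x{32\ell}\Big)^2+\frac1{256}\Big(1-\frac{x^2}{4\ell^2}\Big).\tag{3}$$

The next lemma transfers this relation to trigonometric sums over the rounded lengths.

**Lemma 3.1.** *Let $\theta>0$ and $\delta\in\mathbb R$ be such that $\cos(\theta(a_j+\delta))\ne0$ for all $j$, and define*

$$F=\theta\sum_j\tan(\theta(a_j+\delta)),\qquad E=\theta^2\sum_j\sec^2(\theta(a_j+\delta)).$$

*If $E<2^{-12}$ then $|F|<1/2$.*

*Proof.* Call $p\in\mathbb R$ a *pole* if $\cos(\theta(p+\delta))=0$. The poles form an arithmetic progression with step $\pi/\theta$.

Fix a pole $p$ and let $x=p-4\ell$. Since $\cos^2(\theta(a_j+\delta))=\sin^2(\theta(p-a_j))\le\theta^2(p-a_j)^2$, we have $\sum_j(p-a_j)^{-2}\le E$. In particular $|p-a_j|\ge1$. The numbers $p-a_j$ and $x-\xi_j$ differ by at most $1/2$, so $|x-\xi_j|\ge|p-a_j|/2$. It follows that

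$$Q(x)\le4E<2^{-10},\qquad\Big|\sum_j\frac1{p-a_j}-S(x)\Big|\le E.\tag{4}$$

By (3) and (4), $|x|>\sqrt3\,\ell$. We also have $|S(x)|\le3/16$. Indeed, if $|x|\ge3\ell$ then $|S(x)|\le m/\ell=1/16$. Otherwise (3) gives

$$|S(x)|\le\frac3{32}+\sqrt{2^{-10}+5\cdot2^{-10}}<\frac3{16}.$$

These conclusions hold for every pole. Let $p_-<4\ell<p_+$ be consecutive poles. Each is at distance more than $\sqrt3\,\ell$ from $4\ell$. Hence $\theta<\pi/(2\sqrt3\,\ell)<1/\ell$, and every $a_j\in[2\ell,6\ell]$ has $p_-$ or $p_+$ as a nearest pole.

If $p$ is that nearest pole, then $\tan(\theta(a_j+\delta))=\cot(\theta(p-a_j))$ and $|\theta(p-a_j)|\le\pi/2$. The other of the two poles is at distance at least $\pi/(2\theta)$ from $a_j$. Using $|\cot t-1/t|\le2/\pi$ for $0<|t|\le\pi/2$, we get

$$\Big|\theta\tan(\theta(a_j+\delta))-\frac1{p_--a_j}-\frac1{p_+-a_j}\Big|\le\frac{4\theta}\pi.$$

Summing over $j$ and applying (4) at both poles yields

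$$|F|\le2\Big(\frac3{16}+E\Big)+\frac{4m\theta}\pi<\frac38+2^{-11}+\frac1{4\pi}<\frac12.\qquad\square$$

Let $\mathbf L_0$ and $\mathbf W_0$ be the principal submatrices of $\mathbf L$ and $\mathbf W$ on one branch. A branch has order $\ell^2$ vertices. We show that a single eigenvector accounts for only $O(\ell)$ of this mass.

**Lemma 3.2.** *If $\mathbf L_0\boldsymbol\psi=\mu\mathbf W_0\boldsymbol\psi$ and $\boldsymbol\psi\ne\mathbf 0$, then $\mu\ge(12\ell)^{-2}$ and*

$$(\mathbf 1^\top\mathbf W_0\boldsymbol\psi)^2\le2^{22}\,\ell\;\boldsymbol\psi^\top\mathbf W_0\boldsymbol\psi.\tag{5}$$

*Proof.* We have $\boldsymbol\psi^\top\mathbf L_0\boldsymbol\psi=\psi_h^2+\sum_j\eta_j$, where $\eta_j$ is the sum of squared differences along leg $j$, including its edge to the hub. On leg $j$ we have $\psi_v^2\le2\psi_h^2+2a_j\eta_j$. The weights $W_{vv}$ sum to at most $2a_j$ on this leg and to at most $2\ell^2$ on the branch. Therefore

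$$\boldsymbol\psi^\top\mathbf W_0\boldsymbol\psi\le4\ell^2\psi_h^2+4\sum_ja_j^2\eta_j\le144\,\ell^2\,\boldsymbol\psi^\top\mathbf L_0\boldsymbol\psi,$$

which proves the bound on $\mu$.

Since $\mathbf L_0\mathbf 1=\mathbf e_h$, we have

$$\mathbf 1^\top\mathbf W_0\boldsymbol\psi=\psi_h/\mu.\tag{6}$$

This gives (5) if $\psi_h=0$ or $\mu\ge1/2$. We may thus assume that $\psi_h=1$ and $\mu<1/2$. Define $\theta\in(0,\pi/3)$ and $\delta$ as follows:

- if $\mathbf W=\mathbf I$, let $\mu=2-2\cos\theta$ and $\delta=1/2$;
- if $\mathbf W$ is the degree matrix, let $\mu=1-\cos\theta$ and $\delta=0$.

In both cases $\theta^2\le5\mu/2$.

Number the vertices of leg $j$ by $s=0,\dots,a_j-1$ starting from its free end, and give the hub the number $a_j$. The eigenvector equations on the leg are $\psi(1)=(1-\mu)\psi(0)$ and $\psi(s+1)+\psi(s-1)=2\cos\theta\,\psi(s)$ for $1\le s<a_j$. Their solutions are the multiples of $\cos(\theta(s+\delta))$. As $\psi_h=1$, we must have $\cos(\theta(a_j+\delta))\ne0$ and

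$$\psi(s)=\frac{\cos(\theta(s+\delta))}{\cos(\theta(a_j+\delta))}.$$

In particular, $\psi(a_j-1)=\cos\theta+\sin\theta\tan(\theta(a_j+\delta))$. The hub has degree $m+1$, so its equation reads

$$\frac{\sin\theta}\theta F=1+m(1-\cos\theta)-\mu W_{hh}.$$

For either choice of $\mathbf W$ the right side is at least $1-\mu>1/2$. Hence $F>1/2$, and Lemma 3.1 gives $E\ge2^{-12}$.

It remains to relate $E$ to the norm of $\boldsymbol\psi$. For every integer $a\ge1$,

$$\sum_{s=0}^{a-1}\cos^2(\theta(s+\delta))=\frac a2+\frac{\sin((2a+2\delta-1)\theta)+\sin((1-2\delta)\theta)}{4\sin\theta}\ge\frac a4.$$

To see the inequality, note that the numerator is nonnegative if $\theta\le\pi/(2a)$. Otherwise it is at least $-1$, and $\sin\theta\ge2\theta/\pi>1/a$.

Since $a_j\ge2\ell$, we conclude that $\boldsymbol\psi^\top\mathbf W_0\boldsymbol\psi\ge\ell E/(2\theta^2)$. With (6), this gives

$$\frac{(\mathbf 1^\top\mathbf W_0\boldsymbol\psi)^2}{\boldsymbol\psi^\top\mathbf W_0\boldsymbol\psi}\le\frac{2\theta^2}{\mu^2\ell E}\le\frac{5\cdot2^{12}}{\mu\ell}\le720\cdot2^{12}\,\ell<2^{22}\ell.\qquad\square$$

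Deleting the row and column of the root from $\mathbf L$ leaves $2\Phi$ copies of $\mathbf L_0$. By Cauchy interlacing and Lemma 3.2,

$$\lambda_2\ge(200m)^{-2}.\tag{7}$$

From now on $c=2^{-21}$; we have not optimized constants. For a kernel on $G_{\Phi,m}$, let $\bar B$ be the average of $K_{vv}$ over $v\ne o$. Define $\mathbf z$ by $z_o=0$ and $z_v=y_v\sqrt{W_{vv}}$ for $v\ne o$.

**Theorem 3.1.** *Every spectral kernel $\mathbf K$ on $G_{\Phi,m}$ satisfies*

$$\mathbf z^\top\mathbf K\mathbf z\le\frac{(n-1)^2\bar B}{c\,\Phi m}.\tag{8}$$

*Consequently, $\|\mathbf u\|_K^2\bar B\ge c\,\Phi m$ whenever $\mathbf u\in\mathcal H_K$ is unit-separating on the non-root vertices. In particular, $\Gamma(\mathbf K,\mathbf y)\ge c\,\Phi m$.*

*Proof.* Let $\{\boldsymbol\psi_k\}$ be a $\mathbf W_0$-orthonormal basis with $\mathbf L_0\boldsymbol\psi_k=\mu_k\mathbf W_0\boldsymbol\psi_k$. For $\boldsymbol\alpha\in\mathbb R^{2\Phi}$ with zero sum, consider the vector which equals $\alpha_i\mathbf W_0^{1/2}\boldsymbol\psi_k$ on branch $i$ and vanishes at the root. The contributions of the hubs cancel at the root, so this is an eigenvector of $\mathbf W^{-1/2}\mathbf L\mathbf W^{-1/2}$ with eigenvalue $\mu_k$.

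We obtain an orthonormal family with $2\Phi-1$ such eigenvectors for each $k$. They all vanish at the root and $r\ge0$, so

$$(n-1)\bar B\ge(2\Phi-1)\sum_kr(\mu_k)\ge\Phi\sum_kr(\mu_k).$$

The labels of the branches sum to zero, so $\mathbf z$ lies in the span of this family. By Lemma 3.2,

$$\mathbf z^\top\mathbf K\mathbf z=2\Phi\sum_kr(\mu_k)(\mathbf 1^\top\mathbf W_0\boldsymbol\psi_k)^2\le2^{27}m\,\Phi\sum_kr(\mu_k)\le2^{27}m(n-1)\bar B.$$

Now (8) follows from $n-1\ge64\Phi m^2$. A unit-separating $\mathbf u$ has $\mathbf z^\top\mathbf u\ge n-1$, and (1) completes the proof. □

We remark that the theorem needs only the average of the diagonal. It therefore also constrains products of trace and squared norm, of the kind used in (Zhang & Ando, 2005). Moreover, for $\mathbf W=\mathbf I$ it needs only the average margin. Any $\mathbf u\in\mathcal H_K$ whose mean hinge loss on the non-root vertices is at most $1/2$ has $\mathbf z^\top\mathbf u\ge(n-1)/2$, and hence $\|\mathbf u\|_K^2\bar B\ge c\,\Phi m/4$.

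## 4. Application to Online Learning

Sections 2 and 3 together determine the joint dependence on all four parameters.

**Theorem 4.1.** *Let $\Phi\ge1$, $D\ge2$ and $n\ge2\Phi+1$ be integers, and let $0<\lambda\le1$. Then, with absolute constants,*

$$\max_{G,\mathbf y}\ \inf_{\mathbf K\text{ spectral}}\Gamma(\mathbf K,\mathbf y)=\Theta\Big(\Phi\min\Big\{D,\frac1{\sqrt\lambda},\sqrt{\frac n\Phi}\Big\}\Big).$$

*The maximum is over connected graphs with at most $n$ vertices, $D_G\le D$ and $\lambda_2\ge\lambda$, and over labelings with cut size at most $\Phi$. The lower bound holds on trees whose class sizes differ by one.*

*Proof.* Let $s\ge1$ be the minimum in the statement. Theorem 2.1 gives the upper bound $20\Phi s+2$.

If $s\ge200$, take $m=\lfloor s/200\rfloor$. By (2) and (7) the tree $G_{\Phi,m}$ is admissible, and Theorem 3.1 gives the lower bound $c\,\Phi s/400$.

If $s<200$, take the star with $2\Phi$ leaves, half of them positive. It has diameter $2$ and $\lambda_2=1$. The zero-sum vectors on the leaves are eigenvectors of both Laplacians with eigenvalue $1$. Thus $K_{vv}\ge r(1)/2$ at every leaf. Applying (1) to the vector of leaf labels gives $\|\mathbf u\|_K^2\,r(1)\ge2\Phi$ for any unit-separating $\mathbf u$. Hence $\Gamma\ge\Phi>\Phi s/200$. □

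Thus, for spectral kernels, the diameter term of (Herbster et al., 2005) is optimal whenever it is the smallest of the three terms. The connectivity term can be improved to its square root and no further. In the worst case, knowing the labels gains only a constant factor over the kernel of Theorem 2.1.

The construction also shows how many eigenvectors a single cut edge can require. Take $\Phi=1$ and $\mathbf W=\mathbf I$, and apply (5) to the projection of $\mathbf 1$ on an eigenspace of $\mathbf L_0$. We find that the projection of $\mathbf y=\mathbf z+\mathbf e_o$ on any eigenspace of $\mathbf L$ has squared length $O(\sqrt n)$. So $\Omega(\sqrt n)$ eigenvectors, however selected, are needed to capture half of $\mathbf y^\top\mathbf y$.

This order is the largest possible. On any connected graph with a labeling of cut size $1$, the eigenvalues $\lambda_i\le8/n$ carry at least half of $\mathbf y^\top\mathbf y$. By Theorem 2.1 their number is at most $1+(9/n)\operatorname{tr}\mathbf K^\circ\le1+18\sqrt n$.

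### 4.1. Mistakes of the Perceptron

A small margin does not by itself force errors of sign. For example, the lowest eigenvector of $\mathbf L_0$ is positive, so $G_{\Phi,m}$ has an eigenvector with the correct sign at every non-root vertex. We now give one setting in which the mistakes do occur.

Let $\mathbf K^\circ=r(\mathbf L)$ with $r\ge0$ and $r(0)=0$. Let $b>0$ satisfy $b\ge\max_vK^\circ_{vv}$, and put $\mathbf K=\mathbf K^\circ+b\mathbf 1\mathbf 1^\top$. The *perceptron with bias* starts from $\mathbf g=\tau b\mathbf 1$, where $|\tau|\le1/2$. A trial on vertex $v$ is a mistake if $y_vg_v\le0$, and then $y_v\mathbf K\mathbf e_v$ is added to $\mathbf g$.

**Theorem 4.2.** *On $G_{\Phi,m}$, for any such $r$ and $b$ and any order of presentation, the perceptron with bias cannot classify all vertices correctly until it has made $c\tau^2\Phi m/6$ mistakes. In particular, if $\tau$ is uniform in $[-1/2,1/2]$, cycling repeatedly through the vertices forces $\Omega(\Phi m)$ mistakes in expectation.*

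*Proof.* Suppose that $\mathbf g$ is correct everywhere after $M$ mistakes. The start vector is constant, so $M\ge1$. Its squared norm is $\tau^2b$, and each update adds at most $2b$. Hence $\|\mathbf g\|_K^2\le3Mb$.

Each update changes the mean of $\mathbf g$ by $\pm b$. The mean therefore has absolute value at least $|\tau|b$, and

$$\mathbf y^\top\mathbf g=\sum_v|g_v|\ge n|\tau|b.$$

The kernel $\mathbf K$ is spectral, and $\mathbf K\mathbf z$ vanishes at the root by the proof of Theorem 3.1. Using (8) and $c\,\Phi m\le n$, we get

$$\mathbf y^\top\mathbf K\mathbf y=\mathbf z^\top\mathbf K\mathbf z+K_{oo}\le\frac{2bn^2}{c\,\Phi m}.$$

Now (1) gives $\tau^2\le6M/(c\,\Phi m)$. For the last claim, every full cycle contains a mistake until $\mathbf g$ is correct everywhere, and $\mathbb E\tau^2=1/12$. □

The order $\Phi m$ is attained by the kernel of Theorem 2.1. The usual perceptron argument gives $M\le\|\mathbf y\|_K(\sqrt{3Mb}+\sqrt b)$, so $M=O(\Phi b+1)=O(\Phi m)$.

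## 5. Rescaled Patterns

A spectral kernel may have a very uneven diagonal. One could hope to exploit this through the harmonic mean in the bound of (Herbster et al., 2005), or by normalizing the patterns as in (Johnson & Zhang, 2007). Theorem 3.1 covers neither possibility. We show that neither gives a bound of order $\Phi$ times a polylogarithm.

Let $\widetilde G_{\Phi,m}$ be obtained by attaching two new leaves $v',v''$ to every vertex $v$ of $G_{\Phi,m}$, and let $\widetilde{\mathbf L}$ be its Laplacian.

**Theorem 5.1.** *The tree $\widetilde G_{\Phi,m}$ has $O(\Phi m^2)$ vertices, diameter $O(m)$ and algebraic connectivity $\Omega(m^{-2})$. For every kernel $\widetilde{\mathbf K}=r(\widetilde{\mathbf L})$ there are a labeling $\tilde{\mathbf y}$ with cut size at most $3\Phi$ and a vertex set $X$ such that*

$$\|\mathbf u\|^2_{\widetilde K}\,\min_{x\in X}\widetilde K_{xx}\ge c\,\Phi\sqrt m\tag{9}$$

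*for every $\mathbf u\in\mathcal H_{\widetilde K}$ which is unit-separating on $X$. Moreover, $\Gamma(\boldsymbol\Lambda\widetilde{\mathbf K}\boldsymbol\Lambda,\tilde{\mathbf y})\ge c\,\Phi\sqrt m$ for every positive diagonal matrix $\boldsymbol\Lambda$.*

*Proof.* The bounds on size and diameter follow from (2). Each vector $\mathbf e_{v'}-\mathbf e_{v''}$ is an eigenvector of $\widetilde{\mathbf L}$ with eigenvalue $1$. Let $\mathbf q_v=(\mathbf e_{v'}+\mathbf e_{v''})/\sqrt2$. If $\mathbf L\boldsymbol\phi=\mu\boldsymbol\phi$, then $\sum_v\phi_v\mathbf e_v$ and $\sum_v\phi_v\mathbf q_v$ span an invariant plane, on which $\widetilde{\mathbf L}$ acts as

$$\begin{pmatrix}\mu+2&-\sqrt2\\-\sqrt2&1\end{pmatrix}.$$

This matrix has determinant $\mu$ and trace $\mu+3$. Its eigenvalues are thus at least $\mu/(\mu+3)$, and they are $0$ and $3$ when $\mu=0$. Together with (7), this bounds the algebraic connectivity.

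The same decomposition shows that $K_{vw}:=\mathbf q_v^\top\widetilde{\mathbf K}\mathbf q_w$ defines a nonnegative function $\mathbf K$ of $\mathbf L$, and that

$$\widetilde K_{v'v'}=\widetilde K_{v''v''}=\frac{K_{vv}+r(1)}2.$$

Let $B=\max_{v\ne o}K_{vv}$. Extend $\mathbf y$ by giving each new leaf the label of its neighbor. In both cases below we apply (1) to the vector $\tilde{\mathbf z}$ which equals $\tilde{\mathbf y}$ on $X$ and is zero elsewhere.

*Case 1: $B\ge r(1)\sqrt m$.* By symmetry, $B$ is attained at $2\Phi$ vertices, one in each branch. Let $X$ consist of their $4\Phi$ new leaves, and obtain $\tilde{\mathbf y}$ by flipping one leaf of each pair. The cut size is $3\Phi$. Here $\tilde{\mathbf z}^\top\widetilde{\mathbf K}\tilde{\mathbf z}=4\Phi\,r(1)$ and $\tilde{\mathbf z}^\top\mathbf u\ge4\Phi$, so $\|\mathbf u\|_{\widetilde K}^2\,r(1)\ge4\Phi$. The diagonal on $X$ is at least $r(1)\sqrt m/2$, which gives (9).

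*Case 2: $B<r(1)\sqrt m$.* Let $X$ consist of the new leaves of all non-root vertices, and flip no labels. Here $\tilde{\mathbf z}^\top\widetilde{\mathbf K}\tilde{\mathbf z}=2\mathbf z^\top\mathbf K\mathbf z$ and $\tilde{\mathbf z}^\top\mathbf u\ge2(n-1)$, where $n$ is the size of $G_{\Phi,m}$. By (8), $\|\mathbf u\|_{\widetilde K}^2B\ge2c\,\Phi m$. The diagonal on $X$ is at least $r(1)/2>B/(2\sqrt m)$, which gives (9).

For the last claim, let $R^2=\max_x\Lambda_{xx}^2\widetilde K_{xx}$. A unit-separating classifier for $\boldsymbol\Lambda\widetilde{\mathbf K}\boldsymbol\Lambda$ has the form $\boldsymbol\Lambda\mathbf w$ with $\mathbf w\in\mathcal H_{\widetilde K}$, and its norm is $\|\mathbf w\|_{\widetilde K}$. It satisfies $\tilde y_xw_x\ge1/\Lambda_{xx}\ge\widetilde K_{xx}^{1/2}/R$. Apply (9) to $R\mathbf w/(\min_{x\in X}\widetilde K_{xx})^{1/2}$. □

On a sequence which lists $X$, the harmonic mean is at least the minimum in (9), whichever trials are mistakes. So the refined bound is also $\Omega(\Phi\lambda^{-1/4})$ in the worst case over graphs with $\lambda_2\ge\lambda$. This result is weaker than Theorem 4.1: it is proved for the ordinary Laplacian only, the labeling depends on the kernel, and we do not know whether the exponent $1/4$ is optimal.

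## 6. Unrestricted Kernels

We finally show that the power of $\lambda_2$ is due to the restriction to spectral kernels. The kernel must now be chosen before the labels, since otherwise $\mathbf y\mathbf y^\top$ gives $\Gamma=1$.

The upper bound below truncates the binary support tree of (Herbster et al., 2008), whose bound is $O(\Phi\log^2n)$, at a height set by $\lambda_2$. The lower bound is a direct-sum form of the margin bound for half intervals in (Forster et al., 2003).

**Theorem 6.1.** *Let $\Phi\ge2$ be an integer and $0<\lambda\le1$. Then*

$$\sup_{G:\ \lambda_2\ge\lambda}\ \inf_{\mathbf K}\ \max_{\mathbf y}\Gamma(\mathbf K,\mathbf y)=\Theta\big(\Phi\log^2(2/\lambda)\big),$$

*where $\mathbf K$ ranges over all kernels and $\mathbf y$ over labelings with cut size at most $\Phi$.*

*Proof.* For the upper bound, number the vertices in the order in which a depth-first traversal of a spanning tree first visits them. The traversal uses each tree edge twice, so the label changes at most $2\Phi$ times along this order. Let $d=\lceil\log_2(1/\lambda)\rceil$ and

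$$\mathbf K=\mathbf 1\mathbf 1^\top+\sum_I\mathbf 1_I\mathbf 1_I^\top,$$

where $I$ ranges over the dyadic subintervals of $\{1,\dots,n\}$ of lengths $1,2,\dots,2^d$. Then $K_{vv}\le d+2$.

The smaller class $A$ is a union of at most $\Phi+1$ intervals. The Rayleigh quotient of its centered indicator gives $\lambda_2|A|(n-|A|)/n\le\Phi$, so $|A|\le2\Phi/\lambda$. Split each interval of $A$ into maximal dyadic pieces of length at most $2^d$. Each interval has at most two pieces of every length below $2^d$. There are at most $|A|/2^d\le2\Phi$ pieces of length $2^d$ altogether. Since $\mathbf y=\pm(\mathbf 1-2\cdot\mathbf 1_A)$, we get

$$\|\mathbf y\|_K^2\le1+4\big(2d(\Phi+1)+2\Phi\big),$$

which proves the upper bound.

For the lower bound, join a center to one end of each of $k=\lfloor\Phi/2\rfloor$ paths with $a=\lfloor\lambda^{-1/2}\rfloor$ vertices. A vector $\mathbf f$ vanishing at the center satisfies $\mathbf f^\top\mathbf f\le a^2\,\mathbf f^\top\mathbf L\mathbf f$, so $\lambda_2\ge\lambda$ by interlacing.

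Let $\mathbf H$ be the $a\times a$ matrix with $H_{st}=1/(t-s+1/2)$. It is a section of a Toeplitz operator whose symbol has modulus $\pi$, so its operator norm is at most $\pi$. In each column, the absolute values sum to at least $\sum_{j=1}^a1/j\ge\ln(a+1)$.

Fix any kernel $\mathbf K$. For each path $i$, draw a sign $\sigma_i$ and an index $t_i\in\{1,\dots,a\}$, all uniformly and independently. Let $\boldsymbol\zeta$ equal $\sigma_iH_{st_i}$ at vertex $s$ of path $i$, and zero at the center. Label the paths by the signs of $\boldsymbol\zeta$ and the center by $+1$. The cut size is at most $2k\le\Phi$.

Let $\mathbf K^{(i)}$ be the block of $\mathbf K$ on path $i$. The random signs remove the cross terms, so

$$\mathbb E\,\boldsymbol\zeta^\top\mathbf K\boldsymbol\zeta=\frac1a\sum_{i=1}^k\operatorname{tr}(\mathbf H^\top\mathbf K^{(i)}\mathbf H)\le\pi^2k\max_vK_{vv}.$$

Choose an outcome which does not exceed this expectation. Every unit-separating $\mathbf u$ has $\boldsymbol\zeta^\top\mathbf u\ge k\ln(a+1)$. By (1),

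$$\Gamma(\mathbf K,\mathbf y)\ge\frac{k\ln^2(a+1)}{\pi^2}=\Omega\big(\Phi\log^2(2/\lambda)\big).\qquad\square$$

In particular, on the tree $G_{1,m}$ the dyadic kernel has $\Gamma=O(\log^2n)$ without seeing any label, while every spectral kernel has $\Gamma=\Omega(\sqrt n)$.
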